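# Minimax Error Bounds for Scalar-on-Image Regression via a Multiscale Generalized Dantzig Selector

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Generalized Dantzig Selector of Liao, Sun, Hao and Zhang estimates a sparse and smooth coefficient surface by linear programming. Its error bounds rest on restricted eigenvalue conditions which, as we show, exclude every nonzero coefficient vector when the difference order is at most four. We keep the objective, replace the constraint by a multiscale version computed from the images, and prove non-asymptotic bounds without such conditions. The prediction bound holds for every bounded design. The estimation bound involves one computable design constant and the area of the support of the surface. For random images with Matérn-type covariance, we determine the minimax $L_2$ rate jointly in the sample size and this area, up to logarithmic factors, and in two regimes up to constants. The selector attains this rate with a data-driven sparsity weight, whereas the original pixelwise constraint can be slower by a power of the sample size.

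# 1 INTRODUCTION

Scalar-on-image regression relates a real outcome to a predictor observed over a planar region, such as a brain scan or a map of ocean temperature. With $\Omega=[0,1]^2$ and the intercept omitted, the model is

$$y_i=\iint_\Omega x_i(t,s)\beta(t,s)\,dt\,ds+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

One often expects $\beta$ to be smooth and to vanish on much of $\Omega$. The Generalized Dantzig Selector (GDS) of Liao et al. (2025) uses both features. It minimizes the $\ell_1$ norm of the values and $d$th differences of the surface under the constraint of Candès and Tao (2007). Their main theorem bounds the $L_2$ error and the prediction error under restricted eigenvalue (RE) conditions.

That theorem faces two obstacles. First, its RE constant is zero for every design once the sparsity level reaches $1+d/2$, and the natural repair also fails on fine grids (Proposition 1). Second, neighboring pixels are strongly correlated, which makes the pixelwise constraint too weak to give optimal rates (Proposition 2).

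We remove both obstacles by changing the functions that generate the constraint. For every bounded design, the resulting estimator has squared prediction error of order $n^{-(d+1)/(d+2)}$ up to a logarithm. Suppose further that the covariance of the images is comparable to one with spectral density $(1+|\xi|^2)^{-\nu}$, that $\beta$ has $d$ integrable derivatives, and that its support has area at most $a$. Over a polynomial range of areas we prove

$$\|\hat\beta-\beta\|_{L_2(\Omega)}^2\lesssim
\begin{cases}
a^{\frac{d-\nu-1}{d+\nu+1}}\,(\log n/n)^{\frac{d}{d+\nu+1}}, & d>\nu+1,\\[4pt]
(\log n/n)^{\frac{d-1}{d+\nu-1}}, & d<\nu+1.
\end{cases} \tag{2}$$

The estimator does not use $a$, $\nu$ or the norm of $\beta$. Lower bounds show that all these exponents are optimal. Thus local sparsity reduces the minimax error by a power of the area exactly when $d>\nu+1$.

Minimax theory for functional linear regression mostly concerns Hilbert-space balls, which do not express local sparsity (Hall and Horowitz, 2007; Crambes et al., 2009; Yuan and Cai, 2010; Yan and Yao, 2026). James et al. (2009) and Lin et al. (2017) study locally sparse univariate slopes. Wang and Zhu (2017) bound the excess prediction risk of first-order total variation for images. We know of no earlier minimax rate for (1) in terms of the area of the support.

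The closest analysis is that of del Álamo and Munk (2019). They minimize first-order total variation under multiscale constraints in a white noise inverse problem whose operator has a wavelet–vaguelette decomposition. Like them, we interpolate between a multiscale constraint and a smoothness norm, a method due to Nemirovski (1985). For fixed $a$, the powers of $n$ in (2) are those known for Besov classes in white noise inverse problems (Donoho, 1995; Hoffmann and Reiß, 2008). Here the operator has rank at most $n$ and need not have such a decomposition, and the sparsity term yields the dependence on $a$.

Several other ingredients are borrowed. Design-dependent Dantzig constraints underlie the polyhedral estimates of Juditsky and Nemirovski (2020, 2026), whose risk bounds are obtained by computation. Projecting out leading directions before an $\ell_1$ argument follows Zhang (2013). Ridge-based test directions appear in Bühlmann (2013), and our tuning criterion is modeled on the ideal risk of Donoho and Johnstone (1994).

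Section 2 defines the estimator, Section 3 states the results, and Section 4 lists what remains open. All proofs are in the Supplementary Material that follows.

# 2 METHODOLOGY

## 2.1 Notations

We write $\|\cdot\|_q$ for the $L_q(\Omega)$ norm and $\langle\cdot,\cdot\rangle$ for the $L_2(\Omega)$ inner product. On $\mathbb R^n$ we use $\langle u,v\rangle_n=u^\top v/n$ and its norm $\|\cdot\|_n$. Put $\mathcal Xf=(\langle x_i,f\rangle)_{i\le n}$ and $\mu=\mathcal X\beta$.

Fix a difference order $d\ge2$ and a grid of $p=m^2$ pixels, where $m=2^J>d$. For $0\le j\le J$, let $\mathcal Q_j$ be the partition of $\Omega$ into dyadic squares of side $2^{-j}$, said to have level $j$. Fix a smooth $\varphi\ge0$ with integral one and compact support in $(0,1)^2$. For $Q\in\mathcal Q_j$ with lower left corner $z_Q$, set $\varphi_Q(z)=4^j\varphi(2^j(z-z_Q))$.

## 2.2 Basis Representation

Let $\mathcal V$ be the space of functions that are constant on pixels. Let $\beta^*$ be the orthogonal projection of $\beta$ onto $\mathcal V$, and let $\mathcal E_b=\|\beta-\beta^*\|_2$. Write $D_m^d$ for the $(m-d)\times m$ matrix of $d$th differences. For $f\in\mathcal V$ with vector of pixel values $\eta$, define

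$$\mathrm{TV}(f)=m^{d-2}\big(\|(D_m^d\otimes I_m)\eta\|_{\ell_1}+\|(I_m\otimes D_m^d)\eta\|_{\ell_1}\big).$$

This is the Kronecker total variation of Sadhanala et al. (2021). In this basis, the matrix $A$ in equation (8) of Liao et al. (2025) stacks $wI_p$, $m^dD_m^d\otimes I_m$ and $m^dI_m\otimes D_m^d$. Hence

$$p^{-1}\|A\eta\|_{\ell_1}=w\|f\|_1+\mathrm{TV}(f).$$

Let $\mathcal P_Q\subset\mathcal V$ consist of the functions that vanish off $Q$ and whose values on $Q$ form a polynomial of degree less than $d$ in each pixel index. Fix an orthonormal basis $\mathcal G_Q$ of $\mathcal P_Q$. The spaces $\mathcal S_j=\bigoplus_{Q\in\mathcal Q_j}\mathcal P_Q$ increase with $j$, and $\mathcal S_J=\mathcal V$.

## 2.3 Proposal: A Multiscale Constraint

Given a finite set $\mathcal C\subset\mathcal X\mathcal V$, let $\hat\beta_w$ be any solution of

$$\min_{f\in\mathcal V}\ w\|f\|_1+\mathrm{TV}(f)\quad\text{subject to}\quad|\langle v,y-\mathcal Xf\rangle_n|\le\lambda\|v\|_n\ \text{ for all }v\in\mathcal C, \tag{3}$$

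and put $\hat\mu_w=\mathcal X\hat\beta_w$. A least squares fit is always feasible. Let $X$ be the matrix of $\mathcal X$ in the basis of pixel indicators. If $\mathcal C$ consists of the columns of $X$, then (3) is the original GDS.

Let $\Gamma_n$ be the symmetric operator on $\mathcal V$ with $\langle f,\Gamma_nf\rangle=\|\mathcal Xf\|_n^2$. Denote its eigenvalues by $\zeta_1\ge\dots\ge\zeta_p$ and its eigenfunctions by $e_1,\dots,e_p$, and set $\zeta_k=0$ for $k>p$. Let $P_j$ be the orthogonal projector onto

$$\mathcal Z_j=\mathcal X\big(\mathcal S_j+\mathrm{span}\{e_1,\dots,e_{4^j}\}\big).$$

Fix $\tau>0$. With $\bar\varphi_Q$ the projection of $\varphi_Q$ onto $\mathcal V$, put

$$b_Q=(\Gamma_n+\tau^2I)^{-1}\bar\varphi_Q,\qquad s_Q^2=\langle b_Q,\varphi_Q\rangle=\|\mathcal Xb_Q\|_n^2+\tau^2\|b_Q\|_2^2 .$$

Our set $\mathcal C$ consists of:

- **(a)** $\mathcal Xb_Q$ for every dyadic square $Q$;
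- **(b)** an orthonormal basis of $\mathcal Z_J$ that contains a basis of each $\mathcal Z_j$;
- **(c)** $(I-P_j)\mathcal Xg$ for $0\le j<J$, every $Q$, and every $g\in\mathcal G_Q$.

There are at most $4p/3$ dyadic squares, so $|\mathcal C|\le\bar p:=2d^2Jp$. The functions $b_Q$ span $\mathcal V$, so (3) is the GDS program written in a redundant, design-dependent basis of the same space.

## 2.4 Computing Algorithm

To choose $w$ we use a multiscale decomposition. Put $\ell=\lceil(d+1)\log_2(2d)\rceil$. For $Q\in\mathcal Q_j$, let $\mathrm{ch}(Q)$ be the set of its subsquares of level $\min(j+\ell,J)$. On $Q$, let $\Pi_jf$ be the element $q\in\mathcal P_Q$ that minimizes

$$\sum_{Q'\in\mathrm{ch}(Q)}\langle f-q,\varphi_{Q'}\rangle^2 .$$

It is unique by Lemma 2. Note that $\Pi_J=I$ on $\mathcal V$, and set $\Pi_j=I$ for $j>J$. With $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$, define

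$$u_j=\lambda\max\{s_Q:\ Q\text{ has level at most }j+\ell\},\qquad\Lambda(f)=\sum_{j=0}^J\big\|\min(|\Delta_jf|,u_j)\big\|_2 .$$

The procedure has three steps.

1. Compute $\mathcal C$ and the numbers $s_Q$ from the images.
2. Solve the linear program (3) for each $w\in\mathcal W=\{1,2^d,\dots,2^{Jd}\}$.
3. Choose $\hat w\in\mathcal W$ to minimize $\Lambda(\hat\beta_w)$.

# 3 THEORETICAL ANALYSIS

## 3.1 Preliminaries

Let $\eta^*$ be the vector of pixel values of $\beta^*$. Theorems 1 and 2 of Liao et al. (2025) assume that $A\eta^*$ has at most $S$ nonzero entries. Each of their design conditions (A4)–(A6) implies that the following constant is positive.

**Definition 1** (Restricted Eigenvalue). With $A^+$ the pseudoinverse of $A$, let $\kappa_1(S)$ be the minimum of $\|XA^+v\|_n/\|v_{\mathcal T}\|_{\ell_2}$ over all $|\mathcal T|\le S$ and all $v\ne0$ with $\|v_{\mathcal T^c}\|_{\ell_1}\le\|v_{\mathcal T}\|_{\ell_1}$.

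**Proposition 1.** *For every design and every $w>0$, $\kappa_1(S)=0$ when $S\ge1+d/2$. For $d\le4$, the hypotheses of those theorems therefore force $\beta^*=0$. If $v$ is restricted to the range of $A$, the minimum is still zero when $p>n$ and $S\ge(2d+3)(n+1)$.*

A support of area $a$ requires $S\ge ap$, so the last case occurs on all sufficiently fine grids. We use a different measure of the design.

**Definition 2** (Admissible Pair). Positive numbers $(\nu,\kappa)$ are admissible if $s_Q\le\kappa^{-1}2^{j(\nu+1)}$ for all $j\le J$ and $Q\in\mathcal Q_j$.

For every design and every $\nu>0$, an admissible $\kappa$ exists. The largest one can be read off from Step 1 of the algorithm.

## 3.2 Non-asymptotic Error Bounds

Here the images are fixed. The first two assumptions are those of Liao et al. (2025).

**(A1)** The errors $\epsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$.

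**(A2)** $\|x_i\|_2\le M$ for all $i$.

**(B1)** The set $\{\beta^*\ne0\}$ has area at most $a\in(0,1]$, and $\mathrm{TV}(\beta^*)\le R$.

Their sparsity assumption bounds this area by $S/p$. We take their threshold with $\bar p$ in place of $p$, or any larger one:

$$\lambda\ge C_0\sigma\sqrt{\frac{\log\bar p}{n}}+M\mathcal E_b,\qquad C_0>\sqrt2. \tag{4}$$

For an admissible pair put $\delta=\lambda/\kappa$, and enlarge $R$ if necessary so that $R\ge\delta$. For $w\ge1$ define

$$R_w=R+a\delta w^{\frac{d+\nu+1}{d}},\qquad
r_w=\begin{cases}
\big(\delta R_w\,w^{(\nu+1-d)/d}\big)^{1/2}, & d>\nu+1,\\[2pt]
(J+1)(\delta R_w)^{1/2}, & d=\nu+1,\\[2pt]
\delta^{\frac{d-1}{d+\nu-1}}R_w^{\frac{\nu}{d+\nu-1}}, & d<\nu+1.
\end{cases}$$

The constants in Theorems 1–3 and their proofs depend only on $d$, $\nu$ and $\varphi$.

**Theorem 1.** *Assume (A1), (A2), (B1) and (4), and let $(\nu,\kappa)$ be admissible. There is a constant $C_1$ such that, with probability at least $1-\bar p^{\,1-C_0^2/2}$, every $w\ge1$ with $C_1\tau r_w\le\lambda$ satisfies*

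$$\|\hat\beta_w-\beta\|_2\le C_1r_w+\mathcal E_b, \tag{5}$$

$$w\|\hat\beta_w-\beta^*\|_1+\mathrm{TV}(\hat\beta_w-\beta^*)\le C_1R_w, \tag{6}$$

*and, if $d\ge3$,*

$$\|\hat\beta_w-\beta^*\|_\infty\le C_1\,\delta^{\frac{d-2}{d+\nu-1}}R_w^{\frac{\nu+1}{d+\nu-1}}. \tag{7}$$

**Theorem 2.** *Under the same assumptions, let $r=\min_{w\in\mathcal W}r_w$. There is a constant $C_2$ such that, if $C_2\tau r\le\lambda$, then on the same event*

$$\|\hat\beta_{\hat w}-\beta\|_2\le C_2r+\mathcal E_b .$$

**Theorem 3.** *Assume only (A1), (A2) and (4). On the same event, for every $w>0$ and with $U=w\|\beta^*\|_1+\mathrm{TV}(\beta^*)$,*

$$\|\hat\mu_w-\mu\|_n\le C\min_{k\ge1}\Big(k\lambda^2+\lambda U\sqrt{\zeta_{k+1}}\;k^{-(d-1)/2}\Big)^{1/2}+M\mathcal E_b. \tag{8}$$

*In particular, for every design,*

$$\|\hat\mu_w-\mu\|_n\le C\Big(\lambda+\lambda^{\frac{d+1}{d+2}}(MU)^{\frac1{d+2}}\Big)+M\mathcal E_b. \tag{9}$$

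*Whenever (6) holds, $U$ may be replaced by $R_w$.*

*Remark* (On the role of the weight). For $d\le\nu+1$ the best weight in (5) is $w=1$. For $d>\nu+1$, the choice $w^*=\{R/(a\delta)\}^{d/(d+\nu+1)}$ gives $R_{w^*}=2R$ and

$$r_{w^*}^2=2\,a^{\frac{d-\nu-1}{d+\nu+1}}\,R^{\frac{2(\nu+1)}{d+\nu+1}}\,\delta^{\frac{2d}{d+\nu+1}}. \tag{10}$$

Below we take $\tau$ of the same order as $\lambda$. The side conditions in Theorems 1 and 2 then ask only that the error bound be below a fixed constant.

*Remark* (On recovering the zero region). Liao et al. (2025) point to sup-norm control as a missing ingredient for support recovery. Bound (7) supplies it for the values of the surface. If $\vartheta$ is at least the right side of (7), then

$$\{|\beta^*|>2\vartheta\}\subset\{|\hat\beta_w|>\vartheta\}\subset\{\beta^*\ne0\}.$$

## 3.3 Minimax Optimality

We now let the images be random. Functions on $\Omega$ are extended by zero, and $H^s$ is the $L_2$ Sobolev space of order $s$ on $\mathbb R^2$.

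**(B2)** The images are i.i.d., independent of the errors, and satisfy (A2). For some $\nu>1$ and $c_-,c_+>0$,

$$c_-\|f\|_{H^{-\nu}}^2\le\mathbb E\langle x_1,f\rangle^2\le c_+\|f\|_{H^{-\nu}}^2\qquad\text{for all }f\in L_2(\Omega).$$

This link condition requires neither stationarity nor known eigenfunctions. An example with Matérn covariance is

$$x(z)=\sqrt2\cos(\xi^\top z+\phi), \tag{11}$$

where $\xi$ has density proportional to $(1+|\xi|^2)^{-\nu}$ and $\phi$ is an independent uniform phase.

Let $\|\beta\|_{W^{d,1}}$ be the sum of the $L_1$ norms of the derivatives of $\beta$ of order at most $d$. Let $\mathcal B(R,a)$ be the set of $\beta$ with $\|\beta\|_{W^{d,1}}\le R$ that vanish outside a union of pixels of total area at most $a$. We fix $d$, $\sigma$, $R$ and the law of the images, on which constants may now depend. We let $n\to\infty$ with

$$m\ge\sqrt n,\qquad\log m=O(\log n),\qquad n^{-\gamma}\le a\le1\quad\text{for a fixed }\gamma<\frac1{d+\nu-1}. \tag{12}$$

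**Theorem 4.** *Assume (A1), (B2) and (12). Take $\lambda=3\sigma\sqrt{\log\bar p/n}$ and $\tau^2=32M^2\log p/n$.*

*(i) With probability tending to one uniformly over $\mathcal B(R,a)$, the estimator $\hat\beta_{\hat w}$ satisfies (2). For $d=\nu+1$, either line of (2) holds with an extra factor $\log^2n$. Moreover, with $w=1$,*

$$\|\hat\mu_1-\mu\|_n^2\lesssim(\log n/n)^{\frac{d+\nu}{d+\nu+1}}.$$

*(ii) For large $n$ and every estimator $\tilde\beta$, there is $\beta\in\mathcal B(R,a)$ for which, with probability at least $1/2$,*

$$\|\tilde\beta-\beta\|_2^2\gtrsim\max\bigg\{a^{\frac{d-\nu-1}{d+\nu+1}}\Big(\frac{\log(e/a)}n\Big)^{\frac d{d+\nu+1}},\ \Big(\frac{\log n}n\Big)^{\frac{d-1}{d+\nu-1}}\bigg\}.$$

*(iii) For fixed $a$, every estimator $\tilde\mu$ has $\|\tilde\mu-\mu\|_n^2\gtrsim n^{-(d+\nu)/(d+\nu+1)}$ in the same sense. There are also fixed designs satisfying (A2) for which the lower bound is $n^{-(d+1)/(d+2)}$, so the exponent in (9) is optimal.*

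Thus (2) is the minimax rate up to constants when $d<\nu+1$, and also when $d>\nu+1$ and $a$ decreases like a power of $n$. In the other cases the gap is logarithmic. The upper bound (2) uses only the left inequality in (B2).

The pixelwise constraint, at its theoretical threshold, does not attain these rates.

**Proposition 2.** *Let $d\ge3$, and assume (A1), (12) and the design (11) with $\nu>1$. Run (3) with the columns of $X$, any $w>0$, and any $\lambda\ge C_0\sigma\sqrt{\log p/n}$ with fixed $C_0>\sqrt2$. There are $\beta_n\in\mathcal B(R,1)$ for which, with probability tending to one, the squared $L_2$ error is at least $cn^{-d/(d+2\nu)}$.*

The exponent $d/(d+2\nu)$ is strictly smaller than both exponents of $\log n/n$ in (2). For third differences and exponential covariance ($\nu=3/2$), the pixelwise rate is at best $n^{-1/2}$, while ours is $a^{1/11}(\log n/n)^{6/11}$.

# 4 DISCUSSION

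With a multiscale constraint, the GDS objective gives error bounds that apply to correlated images on fine grids and that quantify the benefit of local sparsity. Our analysis covers the pixel space on a dyadic grid with equal difference orders. The constants are not optimized, and we report no numerical experiments.

Three questions remain open. The first is to close the logarithmic gaps in Theorem 4. The second is the sharp dependence of the prediction error on $a$. The third is exact recovery of the support of $A\eta^*$, including its difference blocks, without thresholding.

# SUPPLEMENTARY MATERIAL

# S1 PROOFS

Lemmas 1–3 serve Theorems 1–3. Lemma 4 is needed for Theorem 2, and Lemma 5 for Theorem 4.

## S1.1 Lemma 1

**Lemma 1.** *Under (A1), (A2) and (4), $\beta^*$ is feasible for (3) with probability at least $1-\bar p^{\,1-C_0^2/2}$. On this event, let $f$ be feasible, $h=f-\beta^*$ and $\rho=2+\tau\|h\|_2/\lambda$. Then, for all $v\in\mathcal C$ and all $Q$,*

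$$|\langle v,\mathcal Xh\rangle_n|\le2\lambda\|v\|_n,\qquad|\langle h,\varphi_Q\rangle|\le\rho\lambda s_Q. \tag{S1}$$

*Proof.* We have $y-\mathcal X\beta^*=\epsilon+\mathcal X(\beta-\beta^*)$, and the last term has $n$-norm at most $M\mathcal E_b$. The set $\mathcal C$ does not depend on $\epsilon$, so $\langle v,\epsilon\rangle_n\sim\mathcal N(0,\sigma^2\|v\|_n^2/n)$. The standard normal bound $\mathbb P(|Z|>t)\le e^{-t^2/2}$ and a union bound give feasibility.

Subtracting the constraints for $f$ and $\beta^*$ gives the first inequality. By (a) and the formula for $s_Q$,

$$|\langle h,\varphi_Q\rangle|=|\langle\mathcal Xb_Q,\mathcal Xh\rangle_n+\tau^2\langle b_Q,h\rangle|\le2\lambda s_Q+\tau s_Q\|h\|_2 .\qquad\square$$

The proofs of Theorems 1–3 take place on this event.

## S1.2 Lemma 2

Let $\mathrm{TV}_Q(f)$ be the part of $\mathrm{TV}(f)$ that comes from differences involving only pixels of $Q$.

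**Lemma 2.** *For $Q\in\mathcal Q_j$, $q\in\mathcal P_Q$ and $f\in\mathcal V$,*

$$\|q\|_\infty\le2\max_{Q'\in\mathrm{ch}(Q)}|\langle q,\varphi_{Q'}\rangle|\le C4^j\|q\|_1, \tag{S2}$$

$$\min_{q'\in\mathcal P_Q}\|f1_Q-q'\|_1\le C2^{-jd}\,\mathrm{TV}_Q(f). \tag{S3}$$

*Proof.* Let $k=m2^{-j}$. A univariate polynomial $g$ of degree less than $d$ satisfies

$$|g(i)-g(i')|\le\frac{2^\ell}{4}\,\frac{|i-i'|}{k}\max_{l\in\{1,\dots,k\}}|g(l)|,\qquad i,i'\in\{1,\dots,k\}.$$

For $k\le d$ this is immediate. For $k>d$, interpolate $g$ at $d$ grid points that are at least $k/(2d)$ apart. Each Lagrange polynomial has derivative at most $d(2d)^{d-1}/k$ in absolute value on $[1,k]$, and $d^2(2d)^{d-1}\le2^\ell/4$.

Let $Q'\in\mathrm{ch}(Q)$ contain a pixel where $|q|$ is largest. Either $Q'$ is that pixel, or its side has $k2^{-\ell}$ pixels. Moving along a row and then a column shows that $q$ varies by at most $\|q\|_\infty/2$ on $Q'$. Since $\varphi_{Q'}$ is a probability density on $Q'$ bounded by $C4^j$, (S2) follows.

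Let $\pi$ be the orthogonal projector of $\mathbb R^k$ onto polynomials of degree less than $d$. By (S2) applied to polynomials in one index, unit vectors in its range have entries at most $C/\sqrt k$ in absolute value. So the entries of $\pi$ are bounded by $C/k$, and $\pi$ has norm at most $C$ on $\ell_1$. If $k\le d$, then $\pi=I$ and (S3) is trivial.

If $k>d$, subtract from $v\in\mathbb R^k$ the polynomial that matches its first $d$ entries. The remainder is recovered from $D_k^dv$ by $d$ partial summations, each with $\ell_1$ operator norm at most $k$. Hence $\|(I-\pi)v\|_{\ell_1}\le Ck^d\|D_k^dv\|_{\ell_1}$. Apply this to the rows and columns of $f$ on $Q$, using

$$I-\pi\otimes\pi=(I-\pi)\otimes I+\pi\otimes(I-\pi),$$

and multiply by the pixel area $m^{-2}$. This gives (S3). $\square$

## S1.3 Lemma 3

**Lemma 3.** *For $f\in\mathcal V$ and $j\ge0$,*

$$\|\Pi_jf\|_1\le C\|f\|_1,\qquad\|f-\Pi_jf\|_1\le C2^{-jd}\,\mathrm{TV}(f),\qquad\|\Delta_jf\|_\infty\le C4^j\|\Delta_jf\|_1. \tag{S4}$$

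*For $h$ and $\rho$ as in Lemma 1 and an admissible pair $(\nu,\kappa)$,*

$$\|\Pi_jh\|_\infty+\|\Delta_jh\|_\infty\le C\rho u_j,\qquad u_j\le C\delta2^{j(\nu+1)}. \tag{S5}$$

*Proof.* It suffices to treat $j\le J$. Fix $Q\in\mathcal Q_j$. The vector $(\langle\Pi_jf,\varphi_{Q'}\rangle)_{Q'\in\mathrm{ch}(Q)}$ is an orthogonal projection of the corresponding vector for $f$, and it has at most $4^\ell$ entries. By (S2),

$$\|(\Pi_jf)1_Q\|_\infty\le2^{\ell+1}\max_{Q'\in\mathrm{ch}(Q)}|\langle f,\varphi_{Q'}\rangle|\le C4^j\|f1_Q\|_1. \tag{S6}$$

Thus $\Pi_j$ is bounded on $L_1(Q)$. It is linear and fixes $\mathcal P_Q$, so the second bound in (S4) follows by summing (S3) over $Q$. The third follows from (S2), because $\Delta_jf\in\mathcal S_j$.

The first inequality of (S6), together with (S1) and the monotonicity of $u_j$, gives the first part of (S5). The second part is Definition 2. $\square$

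## S1.4 Proof of Theorem 1

Put $h=\hat\beta_w-\beta^*$, $G=w\|h\|_1+\mathrm{TV}(h)$ and $T=\{\beta^*\ne0\}$. The triangle inequality gives

$$\|\hat\beta_w\|_1\ge\|\beta^*\|_1+\|h\|_1-2\|h1_T\|_1,\qquad\mathrm{TV}(\hat\beta_w)\ge\mathrm{TV}(h)-R .$$

Since $\beta^*$ is feasible, optimality of $\hat\beta_w$ yields $G\le2R+2w\|h1_T\|_1$. Write $h=\Pi_jh+(h-\Pi_jh)$ and apply Lemma 3. For every $j\ge0$,

$$G\le2R+Cwa\rho\delta2^{j(\nu+1)}+Cw2^{-jd}G .$$

Take the smallest $j$ with $Cw2^{-jd}\le1/2$. As $w\ge1$, we have $2^j\lesssim w^{1/d}$, and therefore

$$G\le C\rho R_w. \tag{S7}$$

By (S4), $\|\Delta_jh\|_1\le CG\min(w^{-1},2^{-jd})$ for all $j\ge0$; for $j=0$ the minimum is $w^{-1}$. Combine this with the sup-norm bounds in (S4) and (S5) and with $\|g\|_2^2\le\|g\|_1\|g\|_\infty$. We obtain $\|\Delta_jh\|_2\le C\rho\,t_j(w)$, where

$$t_j(w)^2=\min\Big\{\delta R_w2^{j(\nu+1)}w^{-1},\ \ \delta R_w2^{j(\nu+1-d)},\ \ R_w^22^{-2j(d-1)}\Big\}.$$

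There are three cases.

- If $d>\nu+1$, the first entry increases geometrically in $j$ and the second decreases geometrically. Both equal $r_w^2$ at $2^{jd}=w$.
- If $d<\nu+1$, the second entry increases geometrically and the third decreases geometrically. Both equal $r_w^2$ at $2^{j(d+\nu-1)}=R_w/\delta$.
- If $d=\nu+1$, the second entry equals $\delta R_w$ for all $j$.

In every case,

$$\sum_{j=0}^Jt_j(w)\le Cr_w,\qquad\|h\|_2\le\sum_{j=0}^J\|\Delta_jh\|_2\le C'\rho\,r_w. \tag{S8}$$

Take $C_1\ge2C'$. The condition $C_1\tau r_w\le\lambda$ then gives $\rho=2+\tau\|h\|_2/\lambda\le2+\rho/2$, so $\rho\le4$. For $C_1$ large enough, (S8) and (S7) give (5) and (6).

Finally,

$$\|\Delta_jh\|_\infty\le C\min\{\delta2^{j(\nu+1)},R_w2^{-j(d-2)}\}.$$

For $d\ge3$, summing the two geometric series on either side of $2^{j(d+\nu-1)}=R_w/\delta$ gives (7). $\square$

## S1.5 Lemma 4

**Lemma 4.** *Under (B1), $\Lambda(\beta^*)\le Cr$.*

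*Proof.* Let $w=2^{kd}$ minimize $r_w$ over $\mathcal W$. If $d\le\nu+1$, then $w=1$.

Call $Q\in\mathcal Q_k$ *light* if $Q\cap T$ has area at most $c4^{-k}$, and *heavy* otherwise. There are at most $a4^k/c$ heavy squares. By (S2), we can choose $c$ so that $\|q1_T\|_1\le\|q\|_1/2$ for all light $Q$ and $q\in\mathcal P_Q$. Since $\beta^*$ vanishes off $T$, such $Q$ and $q$ satisfy

$$\|q\|_1\le2\|q1_{Q\setminus T}\|_1\le2\|\beta^*1_Q-q\|_1,\qquad\text{and so}\qquad\|\beta^*1_Q\|_1\le3\|\beta^*1_Q-q\|_1 .$$

Write $\beta^*=f_1+f_2$, with $f_1$ its restriction to the heavy squares. By (S3), $\|f_2\|_1\le CR/w$.

Let $j\le k$. The function $\Delta_jf_1$ vanishes on each square of level $\max(j-1,0)$ that contains no heavy square. Its support therefore has area at most $Ca4^{k-j}$. Also,

$$\min(|\Delta_j\beta^*|,u_j)\le u_j1\{\Delta_jf_1\ne0\}+(u_j|\Delta_jf_2|)^{1/2}.$$

By (S4), (S5) and $\nu>0$, the levels $j\le k$ contribute to $\Lambda(\beta^*)$ at most

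$$C\sum_{j\le k}\Big\{\sqrt a\,2^{k-j}\delta2^{j(\nu+1)}+\big(\delta2^{j(\nu+1)}R/w\big)^{1/2}\Big\}\le C\big(\delta R_w\,w^{(\nu+1-d)/d}\big)^{1/2}.$$

For $d>\nu+1$ this is $Cr_w$. Otherwise it is $C(\delta R_1)^{1/2}\le Cr_1$, because $R_1\ge\delta$ and $\nu/(d+\nu-1)\ge1/2$.

For $j>k$, (S4) gives $\|\Delta_j\beta^*\|_1\le CR2^{-jd}$ and $\|\Delta_j\beta^*\|_\infty\le CR2^{-j(d-2)}$. Since $2^{-jd}<w^{-1}$, the $j$th term of $\Lambda(\beta^*)$ is at most $Ct_j(w)$. Summing with (S8) completes the proof. $\square$

## S1.6 Proof of Theorem 2

Let $w$ minimize $r_w$ over $\mathcal W$, and take $C_2\ge C_1$. Then (S8) with $\rho\le4$ gives $\Lambda(\hat\beta_w-\beta^*)\le Cr$.

Put $h=\hat\beta_{\hat w}-\beta^*$ and $\rho=2+\tau\|h\|_2/\lambda$. The functional $\Lambda$ is even and subadditive. By the choice of $\hat w$ and Lemma 4,

$$\Lambda(h)\le\Lambda(\hat\beta_w)+\Lambda(\beta^*)\le\Lambda(\hat\beta_w-\beta^*)+2\Lambda(\beta^*)\le Cr .$$

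By (S5), $|\Delta_jh|\le C\rho\min(|\Delta_jh|,u_j)$ pointwise. Hence $\|h\|_2\le C\rho\Lambda(h)\le C''\rho r$. If also $C_2\ge4C''$, the side condition gives $\rho\le4$ as before, and the theorem follows. $\square$

## S1.7 Proof of Theorem 3

Put $h=\hat\beta_w-\beta^*$. Optimality gives $\mathrm{TV}(h)\le2U$, and (6) gives $\mathrm{TV}(h)\le C_1R_w$ when it applies.

Given $k\ge1$, choose $j$ with $k\le4^j<4k$. If $j\ge J$, then (b) and (S1) give $\|\mathcal Xh\|_n^2\le4p\lambda^2\le16k\lambda^2$. If $j<J$, they give

$$\|P_j\mathcal Xh\|_n^2\le4\lambda^2\dim\mathcal Z_j\le4(d^2+1)4^j\lambda^2 .$$

For the other component, expand each $\Delta_{j'}h$ with $j<j'\le J$ in the bases $\mathcal G_Q$, $Q\in\mathcal Q_{j'}$. This writes $h-\Pi_jh=\sum_g\theta_gg$. By (S2), a basis function of level $j'$ is bounded by $C2^{j'}$. Hence, by (S4) and $d\ge2$,

$$\sum_g|\theta_g|\le C\sum_{j'>j}2^{j'}\|\Delta_{j'}h\|_1\le C2^{-j(d-1)}\,\mathrm{TV}(h).$$

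The space $\mathcal Z_j$ contains $\mathcal Xe_1,\dots,\mathcal Xe_{4^j}$, so $\|(I-P_j)\mathcal Xg\|_n\le\sqrt{\zeta_{k+1}}$. It also contains $\mathcal X\Pi_jh$. By (c) and (S1),

$$\|(I-P_j)\mathcal Xh\|_n^2=\sum_g\theta_g\langle(I-P_j)\mathcal Xg,\mathcal Xh\rangle_n\le C\lambda\sqrt{\zeta_{k+1}}\;k^{-(d-1)/2}\,\mathrm{TV}(h).$$

Adding the two components and using $\|\mathcal X(\beta-\beta^*)\|_n\le M\mathcal E_b$ proves (8). Since $\operatorname{tr}\Gamma_n\le M^2$, we have $\zeta_{k+1}\le M^2/k$. The choice $k=1+\lfloor(MU/\lambda)^{2/(d+2)}\rfloor$ gives (9). $\square$

## S1.8 Lemma 5

**Lemma 5.** *Let the images be i.i.d. and satisfy (A2). Let $\tau^2=32M^2\log p/n$ and $n\ge32\log p$. Fix a subspace of $L_2(\Omega)$ of dimension at most $p$. With probability at least $1-2/p$, every nonzero $f$ in it satisfies*

$$\frac12\le\frac{\|\mathcal Xf\|_n^2+\tau^2\|f\|_2^2}{\mathbb E\langle x_1,f\rangle^2+\tau^2\|f\|_2^2}\le2 .$$

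*Proof.* We use the following consequence of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Let $Y_i$ be independent positive semidefinite matrices of size at most $p$, with $\|Y_i\|\le B$ and $\sum_i\mathbb EY_i=I$. Then the spectrum of $\sum_iY_i$ lies in $[1/2,2]$ with probability at least $1-2pe^{-1/(8B)}$.

Let $\tilde x_i$ be the projection of $x_i$ onto the subspace, and put

$$\Sigma=\mathbb E(\tilde x_1\otimes\tilde x_1)+\tau^2I,\qquad Y_i=n^{-1}\Sigma^{-1/2}(\tilde x_i\otimes\tilde x_i+\tau^2I)\Sigma^{-1/2}.$$

Then $\|Y_i\|\le(M^2/\tau^2+1)/n\le1/(16\log p)$, and the claim follows. $\square$

## S1.9 Proof of Theorem 4

*Part (i).* Let $\beta\in\mathcal B(R,a)$. A $d$th difference of $\beta$ with step $1/m$ is a $d$-fold integral of the corresponding $d$th derivative over intervals of length $1/m$. Its $L_1$ norm is thus at most $m^{-d}$ times that of the derivative. Averaging over pixels gives $\|\beta^*\|_1+\mathrm{TV}(\beta^*)\le R$, so (B1) holds.

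The Poincaré inequality and the planar embedding $W^{2,1}\subset W^{1,2}$ give $\mathcal E_b\le CR/m=O(n^{-1/2})$. Hence (4) holds with $C_0=2$ for large $n$.

Condition on images in the event of Lemma 5 for the space $\mathcal V$. By (B2), duality and scaling, each $Q\in\mathcal Q_j$ satisfies

$$s_Q^2=\sup_{f\in\mathcal V\setminus\{0\}}\frac{\langle f,\varphi_Q\rangle^2}{\|\mathcal Xf\|_n^2+\tau^2\|f\|_2^2}\le\frac2{c_-}\|\varphi_Q\|_{H^\nu}^2\le C2^{2j(\nu+1)} .$$

So a fixed $\kappa>0$ is admissible, and $\delta\asymp\lambda\asymp\tau\asymp\sqrt{\log n/n}$.

Suppose $d>\nu+1$. By (12), $1\le(w^*)^{1/d}\le m$ for large $n$, so $\mathcal W$ contains a weight within a factor $2^d$ of $w^*$. By (10), $r^2$ is at most a constant times the first line of (2). If $d\le\nu+1$, the weight $w=1$ gives the stated order for $r^2$.

In all cases $r\to0$, so the side condition of Theorem 2 holds for large $n$. By (12), the stated rates also dominate $\mathcal E_b^2=O(1/n)$. This proves the $L_2$ bounds.

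For prediction, we use that the restriction map $H^\nu\to L_2(\Omega)$ has singular values $O(k^{-\nu/2})$ (Edmunds and Triebel, 1996, Chapter 3). Its adjoint sends $f$ to an element of norm $\|f\|_{H^{-\nu}}$. Hence (B2), Lemma 5 and the min–max principle give $\zeta_{k+1}\le Ck^{-\nu}+\tau^2$. Apply (8) with $w=1$, $U\le R$ and $k=\lceil\lambda^{-2/(d+\nu+1)}\rceil$. For this $k$ we have $\tau^2=o(k^{-\nu})$, and the prediction bound follows.

*Part (ii).* Fix an integer $k_0\ge\nu$ and a smooth $\chi$ with compact support in $(0,1)^2$, such that $\psi=\partial_t^{k_0}\chi$ has unit $L_2$ norm. For a level $j\le J$, put

$$\psi_Q(z)=2^j\psi(2^j(z-z_Q)),\qquad f_\theta=\sum_{Q\in\mathcal Q_j}\theta_Q\psi_Q .$$

The supports are disjoint, so

$$\|f_\theta\|_2=\|\theta\|_{\ell_2},\qquad\|f_\theta\|_{W^{d,1}}\le C2^{j(d-1)}\|\theta\|_{\ell_1},\qquad\|f_\theta\|_{H^{\pm k_0}}\le C2^{\pm jk_0}\|\theta\|_{\ell_2}.$$

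For the negative order we used that $f_\theta$ is the $k_0$th derivative of a function of $L_2$ norm $2^{-jk_0}\|\chi\|_2\|\theta\|_{\ell_2}$. Hölder's inequality on the Fourier side gives the last bound with $\nu$ in place of $k_0$. Together with $\|f\|_2^2\le\|f\|_{H^\nu}\|f\|_{H^{-\nu}}$ and (B2), this yields

$$\mathbb E\langle x_1,f_\theta\rangle^2\asymp2^{-2j\nu}\|\theta\|_{\ell_2}^2. \tag{S9}$$

For $1\le K\le4^j/4$, there is a set $\Theta\subset\{0,1\}^{\mathcal Q_j}$ of vectors with $K$ ones, pairwise Hamming distance at least $K/2$, and $\log|\Theta|\ge0.2K\log(4^j/K)$ (Massart, 2007, Lemma 4.10). Suppose that $j$, $K$ and $L>0$ satisfy

$$K4^{-j}\le a,\qquad L\lesssim\log(4^j/K),\qquad K2^{j(d+\nu-1)}\sqrt{L/n}\lesssim1,\qquad|\Theta|\to\infty. \tag{S10}$$

Consider the surfaces $f_{\alpha\omega}$ for $\omega\in\Theta$, where $\alpha=c2^{j\nu}\sqrt{L/n}$. For small $c$ they lie in $\mathcal B(R,a)$. By (S9), the Kullback–Leibler divergence of each data law from the law at $\beta=0$ is

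$$\frac{n\,\mathbb E\langle x_1,f_{\alpha\omega}\rangle^2}{2\sigma^2}\le Cc^2KL\le0.1\log|\Theta| .$$

By Fano's inequality, any rule for identifying $\omega$ errs with average probability at least $0.9-\log2/\log|\Theta|$, which exceeds $0.8$ for large $n$. The squared $L_2$ distances between the surfaces are at least $\alpha^2K/2$. We obtain a lower bound of order $K2^{2j\nu}L/n$ for the squared error.

We make two choices. In both, $2^j\lesssim n^{1/4}$, so $j\le J$ for large $n$.

- Take $L=\log(e/a)$, $2^{j(d+\nu+1)}\asymp a^{-1}\sqrt{n/L}$ and $K=\lfloor a4^j/4\rfloor$. By (12), $a4^j\asymp(a^{d+\nu-1}n/L)^{1/(d+\nu+1)}\to\infty$. So (S10) holds, and we get the first term in (ii).
- Take $L=\log n$, $2^{j(d+\nu-1)}\asymp\sqrt{n/L}$ and $K=1$. By (12), $4^{-j}\le a$ for large $n$. So (S10) holds, and we get the second term.

*Part (iii).* Use the first choice with $a$ fixed, so that $K\asymp n^{1/(d+\nu+1)}$ and $\tau^2=o(2^{-2j\nu})$. Apply Lemma 5 to the span of the $\psi_Q$. With probability at least $1-2/p$, we have $\|\mathcal Xf_\theta\|_n^2\gtrsim2^{-2j\nu}\|\theta\|_{\ell_2}^2$ for all $\theta$.

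On this event the vectors $\mathcal Xf_{\alpha\omega}$ have squared $n$-norm distances at least $c'K/n$. Applying the Fano bound to the rule that picks the vector nearest to $\tilde\mu$ gives a lower bound of order $K/n$. It holds with probability at least $0.8-2/p\ge1/2$.

For the last assertion, take $2^{j(d+2)}\asymp\sqrt n$ and let $x_i=M\psi_{Q(i)}$, where $Q(i)$ cycles through $\mathcal Q_j$. Then $\|\mathcal Xf_\theta\|_n^2\asymp4^{-j}\|\theta\|_{\ell_2}^2$. This is the fixed-design form of (S9) with $\nu=1$, and the same argument gives the lower bound $n^{-(d+1)/(d+2)}$. $\square$

# S2 THE RE CONDITIONS AND THE PIXELWISE CONSTRAINT

## S2.1 Proof of Proposition 1

Each difference row of $A$ is a linear combination of $d+1$ rows of the block $wI_p$. So there is a vector $v$ with $d+2$ nonzero entries and $A^\top v=0$. Then $A^+v=(A^\top A)^{-1}A^\top v=0$. The $\lceil1+d/2\rceil$ largest entries of $v$ in absolute value carry at least half of its $\ell_1$ norm, which proves the first claim.

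Next, $A\eta$ has at least three nonzero entries whenever $\eta\ne0$. This is clear if three pixels are nonzero. A single nonzero pixel produces a nonzero difference in each direction. If exactly two pixels are nonzero, one of them is alone in its row or column and produces a nonzero difference. For $d\le4$, positivity of $\kappa_1(S)$ forces $S\le2$, and hence $\eta^*=0$.

Finally, if $p>n$, some $\eta\ne0$ supported on $n+1$ pixels has $X\eta=0$. Each column of $A$ has at most $2d+3$ nonzero entries. Thus $v=A\eta\ne0$ has at most $(2d+3)(n+1)$ nonzero entries, and $XA^+v=0$. $\square$

## S2.2 Proof of Proposition 2

Let $k=n^{1/(2d+4\nu)}$ and $\beta_n(t,s)=ck^{-d}\varphi(t,s)\cos(kt)$. For small $c$ we have $\beta_n\in\mathcal B(R,1)$, and $\|\beta_n\|_2^2\asymp n^{-d/(d+2\nu)}$. It suffices to show that $f=0$ is feasible, since it is then the unique minimizer.

Write $\mathcal F$ for the Fourier transform. As $\mathcal F\varphi$ decays rapidly, (11) gives

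$$\sup_z\big|\mathbb E\{x(z)\langle x,\beta_n\rangle\}\big|\le C\int(1+|\xi|^2)^{-\nu}|\mathcal F\beta_n(\xi)|\,d\xi\le Ck^{-d-2\nu}=Cn^{-1/2}.$$

Let $v_l\in\mathbb R^n$ hold the averages of the images over pixel $l$. It is $p$ times the $l$th column of $X$. Its entries are bounded by $\sqrt2$, and their second moment tends to one uniformly in $l$. Also $|\mu_i|\le Ck^{-d}=o(1)$. Hoeffding's inequality and a union bound show that, with probability tending to one,

$$\min_l\|v_l\|_n\ge\tfrac12,\qquad\max_l|\langle v_l,\mu\rangle_n|\le Cn^{-1/2}+Ck^{-d}\sqrt{\log p/n}=o\big(\sqrt{\log p/n}\big).$$

Fix $C'\in(\sqrt2,C_0)$. With probability tending to one, $|\langle v_l,\epsilon\rangle_n|\le C'\sigma\sqrt{\log p/n}\,\|v_l\|_n$ for all $l$. Adding these bounds gives $|\langle v_l,y\rangle_n|\le\lambda\|v_l\|_n$ for all $l$ and large $n$. $\square$
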